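# A Short Convergence Proof for Correntropy Based Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the theorem of Yang, Feng and Suykens on the recoverability and linear convergence of iterative hard thresholding with the correntropy loss. All three estimates of the theorem are derived from one inequality, which is obtained by expanding a square and applying the Cauchy–Schwarz inequality. Lipschitz continuity of the gradient, the descent inequality and monotonicity of the loss in its scale parameter are not needed. The argument gives smaller convergence factors under a slightly weaker assumption, and it establishes the recovery bound for initial guesses of any rank.

**Keywords:** affine rank minimization; correntropy; iterative hard thresholding; restricted isometry; linear convergence

## 1. Introduction

Many tasks in signal processing and machine learning call for recovering a low rank matrix from linear measurements [1]. The data have the form:

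$$b=\mathcal A(X^*)+\epsilon,\qquad \operatorname{rank}(X^*)\le R, \tag{1}$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ is linear and $\epsilon$ is the noise. Least squares fitting is sensitive to outliers in $\epsilon$. Yang, Feng and Suykens [2] therefore used the bounded, nonconvex loss induced by correntropy [3], and minimized it by gradient steps followed by rank truncation.

Their main result, Theorem 1 of [2], consists of three estimates. The first bounds the recovery error in the presence of noise. The other two state that, without noise, the squared residual and the correntropy loss decrease linearly.

The contributions of the present paper are the following:

- We derive the three estimates from a single one-step inequality, without auxiliary lemmas. The factor for the squared residual drops from at least $0.8$ to $0.192$. This is small enough for the estimate on the loss to follow directly, whereas in [2] it needs an argument of its own.
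- We settle the role of the initial guess. The proof in [2] tacitly assumes that the initial error has rank at most $2R$. We prove the recovery bound without this condition. If the condition fails, the two noiseless estimates hold from one iteration later, and an example shows that this delay is unavoidable.

Section 2 discusses earlier proofs and the origin of our tools. Section 3 recalls the model and the algorithm. The theorem is stated and proved in Section 4, the example is given in Section 5, and Section 6 concludes.

## 2. Related Work and Discussions

For the least squares loss, recovery by iterative hard thresholding was analyzed in [4] for sparse vectors and in [5] for low rank matrices. Ref. [6] worked with the scalable restricted isometry property that is used below.

Our proof borrows two devices from the least squares literature. The first is to expand the square in the best approximation property of the new iterate, as Foucart did in [7]. The second is to apply the Cauchy–Schwarz inequality to the form defined by $I-\alpha^{-1}\mathcal A^T\mathcal A$, which is positive semidefinite when $\alpha\ge\|\mathcal A\|_2^2$. Oymak, Recht and Soltanolkotabi did so in Section 6.3.4 of [8]. That step, together with their Theorem 1.2, is the closest precedent for our one-step inequality.

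For robust losses, Ref. [9] treated the Lorentzian gradient step as a weighted least squares step, and Ref. [2] wrote the correntropy gradient in the same way. The authors of [2] also give a convergence analysis in the book chapter [10], which we have not been able to compare in detail. We are not aware of an earlier simplification of the proof in [2].

That proof has two parts. The first bounds the error by the triangle inequality, and gives a factor above $0.8$ for the squared residual. This is too large to imply the factor of about $0.2$ asserted for the loss. The second part therefore starts afresh, using Lipschitz continuity of the gradient, the resulting descent inequality, three scalar lemmas and monotonicity of the scale parameters.

Our observation is that the two devices above apply to the weighted step, and that they sharpen the first part enough to make the second unnecessary. No result of the cited papers is invoked in our proof.

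## 3. The Model and the Algorithm

Matrices carry the Frobenius inner product and norm $\|\cdot\|_F$, and vectors carry the Euclidean norm $\|\cdot\|$. We write $\mathcal A^T$ for the adjoint of $\mathcal A$, $\|\mathcal A\|_2$ for its operator norm, and $S_r$ for the set of $m\times n$ matrices of rank at most $r$. The model of [2] is:

$$\min_{X\in S_R}\ \tilde\ell_\sigma(X):=\frac{\sigma^2}{2}\sum_{i=1}^p\Big(1-\exp\big(-(\mathcal A(X)-b)_i^2/\sigma^2\big)\Big),$$

with scale parameter $\sigma>0$. The iteration below is Algorithm 1 of [2], with scale $\sigma_{k+1}$ at step $k+1$.

**Algorithm 1.** Given $X^{(0)}\in\mathbb R^{m\times n}$ and $\alpha>0$, repeat for $k=0,1,\dots$:

1. Set $r^{(k)}=\mathcal A(X^{(k)})-b$, and let $\Lambda$ be diagonal with $\Lambda_{ii}=\exp\big(-(r^{(k)}_i/\sigma_{k+1})^2\big)$.
2. Set $Y^{(k+1)}=X^{(k)}-\alpha^{-1}\nabla\tilde\ell_{\sigma_{k+1}}(X^{(k)})=X^{(k)}-\alpha^{-1}\mathcal A^T\Lambda r^{(k)}$.
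3. Let $X^{(k+1)}$ be any point of $S_R$ nearest to $Y^{(k+1)}$.

## 4. Recoverability and Linear Convergence Rate

**Definition 1** (SRIP [6]). *The map $\mathcal A$ has the scalable restricted isometry property of order $r$, with constants $\nu_r,\mu_r>0$, if:*

$$\nu_r\|Z\|_F\le\|\mathcal A(Z)\|\le\mu_r\|Z\|_F\qquad\text{for all } Z\in S_r.$$

**Assumption 1.**

1. *For some $\beta\in[0.98,1)$ and $\hat\sigma>0$, the scales are:*
$$\sigma_{k+1}=\max\left\{\frac{\|r^{(k)}\|}{\sqrt{2(1-\beta)}},\ \hat\sigma\right\},\qquad k\ge0.$$
2. *The SRIP of order $2R$ holds, and $\|\mathcal A\|_2^2\le\frac65\nu_{2R}^2$.*

This is the assumption of [2], except that $\beta\ge0.988$ is required there. Using $e^{-t}\ge1-t$, we record three constants and their bounds:

$$w:=e^{-2(1-\beta)}\ge\frac{24}{25},\qquad \theta:=1-\frac56w\le\frac15,\qquad q:=2\sqrt\theta<1.$$

Put $k_0=0$ if $X^{(0)}-X^*\in S_{2R}$, and $k_0=1$ otherwise. In particular, $k_0=0$ for every initial guess in $S_R$, such as $X^{(0)}=0$. In both cases, $X^{(k)}-X^*\in S_{2R}$ for all $k\ge k_0$.

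**Theorem 1.** *Suppose that (1) and Assumption 1 hold, and run Algorithm 1 from any $X^{(0)}$ with $\alpha=\|\mathcal A\|_2^2$.*

1. *For every $k\ge0$:*
$$\|X^{(k+1)}-X^*\|_F\le q^{k+1}\|X^{(0)}-X^*\|_F+\frac{2}{1-q}\,\frac{\|\epsilon\|}{\|\mathcal A\|_2}. \tag{2}$$
2. *If $\epsilon=0$, then:*
$$\|\mathcal A(X^{(k+1)})-b\|^2\le\frac{24}{125}\,\|\mathcal A(X^{(k)})-b\|^2\qquad(k\ge k_0), \tag{3}$$
$$\tilde\ell_{\sigma_{k+1}}(X^{(k+1)})\le\frac15\,\tilde\ell_{\sigma_k}(X^{(k)})\qquad(k\ge k_0+1). \tag{4}$$

**Proof of Theorem 1.** Fix $k$ and write $D^{(k)}=X^{(k)}-X^*$. Since $|r_i^{(k)}|\le\|r^{(k)}\|$, the choice of $\sigma_{k+1}$ gives $w\le\Lambda_{ii}\le1$. Hence, the self-adjoint operator $M=I-\alpha^{-1}\mathcal A^T\Lambda\mathcal A$ satisfies $0\preceq M\preceq I$. The seminorm $\|Z\|_M=\langle Z,MZ\rangle^{1/2}$ is thus at most $\|Z\|_F$, and the second part of Assumption 1 gives:

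$$\|Z\|_M^2\le\|Z\|_F^2-\frac w\alpha\|\mathcal A(Z)\|^2\le\theta\|Z\|_F^2\qquad\text{for } Z\in S_{2R}. \tag{5}$$

As $r^{(k)}=\mathcal A(D^{(k)})-\epsilon$, we have $V:=Y^{(k+1)}-X^*=MD^{(k)}+\alpha^{-1}\mathcal A^T\Lambda\epsilon$. The matrix $X^{(k+1)}$ is at least as close to $Y^{(k+1)}$ as $X^*$ is, so $\|D^{(k+1)}-V\|_F^2\le\|V\|_F^2$. Expanding the square and applying the Cauchy–Schwarz inequality to each of the two terms of $V$ yields:

$$\|D^{(k+1)}\|_F^2\le2\langle D^{(k+1)},V\rangle\le2\|D^{(k+1)}\|_M\|D^{(k)}\|_M+2\|D^{(k+1)}\|_F\frac{\|\epsilon\|}{\|\mathcal A\|_2}.$$

Apply (5) to $D^{(k+1)}\in S_{2R}$ and cancel $\|D^{(k+1)}\|_F$. This gives the one-step inequality, which is trivial if $D^{(k+1)}=0$:

$$\|D^{(k+1)}\|_F\le q\,\|D^{(k)}\|_M+\frac{2\|\epsilon\|}{\|\mathcal A\|_2}. \tag{6}$$

Bounding $\|D^{(k)}\|_M$ by $\|D^{(k)}\|_F$ and iterating proves (2).

Now, let $\epsilon=0$ and $k\ge k_0$. Then, (5) applies to $D^{(k)}$ as well, so (6) gives $\|D^{(k+1)}\|_F\le2\theta\|D^{(k)}\|_F\le\frac25\|D^{(k)}\|_F$. Therefore, (3) follows from:

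$$\|r^{(k+1)}\|^2\le\alpha\|D^{(k+1)}\|_F^2\le\frac4{25}\,\alpha\|D^{(k)}\|_F^2\le\frac4{25}\cdot\frac65\,\|r^{(k)}\|^2.$$

Finally, let $k\ge k_0+1$. By (3), $\|r^{(k)}\|\le\|r^{(k-1)}\|$, so each $t_i=(r_i^{(k)}/\sigma_k)^2$ satisfies $e^{-t_i}\ge w\ge\frac{24}{25}$. For $t\ge0$, the integral $\int_0^te^{-s}ds=1-e^{-t}$ lies between $te^{-t}$ and $t$. Using the upper bound, then (3), and then the lower bound, we obtain:

$$2\tilde\ell_{\sigma_{k+1}}(X^{(k+1)})\le\|r^{(k+1)}\|^2\le\frac15\cdot\frac{24}{25}\|r^{(k)}\|^2\le\frac15\,\sigma_k^2\sum_{i=1}^pt_ie^{-t_i}\le\frac25\,\tilde\ell_{\sigma_k}(X^{(k)}),$$

which is (4). □

**Remark 1** (The constants of [2]). In [2], the factors in (2), (3) and (4) are, respectively:

$$q_1=2\sqrt{1+\tfrac56(1-2w)},\qquad q_2=\tfrac65q_1^2,\qquad q_3=1+\tfrac{6}{5\beta}-2w.$$

For $\beta\in[0.988,1)$, their ranges are, up to rounding, $(0.8165,0.9082)$, $(0.8,0.9898)$ and $(0.2,0.262)$. Since $w<1$ and $\beta<1$, we have:

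$$q<q_1,\qquad \tfrac{24}{125}<\tfrac45<q_2,\qquad \tfrac15<q_3.$$

The right side of (2) increases with $q$. Hence, Theorem 1 implies all three estimates with the constants of [2], for every $\beta$ admitted there. When $k_0=0$, applying (5) to $D^{(k)}$ in (6) shows that (2) even holds with $\frac25$ in place of $q$.

**Remark 2** (The index $k=0$). Assumption 1 does not define $\sigma_0$, so for $k_0=0$, the theorem covers every index at which the estimates are meaningful. If one also chooses some $\sigma_0\ge\sigma_1$, then $e^{-t_i}\ge w$ holds at $k=0$, and the last display of the proof gives (4) there too.

## 5. An Example on the Initial Guess

The algorithm in [2] accepts any initial guess, but the proof there applies the SRIP to $X^{(k)}-X^*$ for every $k$. It therefore covers the case $k_0=0$. The following example, which plays no part in the proof above, shows that for $k_0=1$, the ranges of $k$ in (3) and (4) cannot be enlarged, whatever constant factors are used.

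Take $m=n=12$, $p=144$ and $R=1$. Let $\mathcal A(Z)$ list the entries of $Z-\frac1{12}\operatorname{tr}(Z)I$, the orthogonal projection of $Z$ onto the traceless matrices. Then, $\|\mathcal A\|_2=1$. For $Z\in S_2$, the number $|\operatorname{tr}Z|$ is at most the sum of the two largest singular values, and hence at most $\sqrt2\|Z\|_F$. Consequently:

$$\|\mathcal A(Z)\|^2=\|Z\|_F^2-\tfrac1{12}(\operatorname{tr}Z)^2\ge\tfrac56\|Z\|_F^2,$$

so the second part of Assumption 1 holds.

Let $X^*=\operatorname{diag}(1,0,\dots,0)$, $\epsilon=0$ and $X^{(0)}=X^*+I$. Then, $r^{(0)}=0$, $X^{(1)}=2X^*$ and $\|r^{(1)}\|^2=\frac{11}{12}$. Thus, (3) fails at $k=0$ with any factor.

Next, fix $\beta$ and let $\hat\sigma\le1$. We have $\sigma_1=\hat\sigma$, while $\sigma_2$ does not depend on $\hat\sigma$. The gradient used at $X^{(1)}$ is a diagonal matrix of Frobenius norm at most $\|r^{(1)}\|<1$. Hence, $Y^{(2)}$ is diagonal, its first entry exceeds one, and its other entries have modulus less than one. It follows that $X^{(2)}=cX^*$, with $c>1$ independent of $\hat\sigma$. Therefore, $\tilde\ell_{\sigma_2}(X^{(2)})$ is a fixed positive number, whereas $\tilde\ell_{\sigma_1}(X^{(1)})\le72\hat\sigma^2$. For any given factor, (4) thus fails at $k=1$ once $\hat\sigma$ is small enough.

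## 6. Concluding Remarks

Under the scale rule of [2], a correntropy gradient step is a weighted least squares step with weights in $[\frac{24}{25},1]$. Two classical least squares devices then give the inequality (6), and the recovery bound and both convergence rates follow from it. The nonconvexity of the loss needs no separate treatment. As in [2], the result concerns measurement maps with the SRIP, so it does not apply to entrywise sampling with missing entries.
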